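# Affine Invariant Complexity Analysis for a Randomized SQP Method with Unknown Norms on Variables and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-dimensional nonconvex problems with regular equality constraints and globally bounded first and second derivatives. With high probability, a randomized SQP method reaches a point that is approximately feasible and first-order stationary in every pair of norms in which the problem is well scaled, among those within a factor $\kappa$ of the Euclidean norms. The method is told none of these norms. Its work is polynomial in the dimension, the inverse tolerance, the initial objective gap and infeasibility, and $\log\kappa$. If the unit balls of the well scaled norms are uniformly bounded, we also construct a nearly best pair of norms that is invariant under independent linear transformations of variables and constraints.

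**Keywords:** SQP methods, affine invariance, scaling, evaluation complexity

**MSC (2020):** 65K05, 90C55, 90C60

## 1 Introduction

We consider the equality constrained problem

$$\text{minimize } J(x)\ \text{ subject to }\ e(x)=0, \tag{P}$$

where $X=\mathbb R^n$, $Y=\mathbb R^m$, and $J:X\to\mathbb R$, $e:X\to Y$ are twice continuously differentiable. No convexity is assumed. The problem remains the same if the variables and the constraints are transformed by two unrelated invertible matrices. Step size rules, stopping tests and complexity bounds, however, refer to norms on $X$ and $Y$, and such a transformation can ruin a good choice of these norms.

Affine invariant Newton theory [5] removes part of this dependence. The local theory of Volkwein and Weiser [17] for augmented Lagrangian-SQP methods is invariant under transformations of $X$, but keeps the norm of $Y$. For independent transformations of both spaces, they consider an invariant norm impossible [17, Remark 3.3]. The composite step method of [14] dispenses with the norm of $Y$, but keeps that of $X$. Global complexity bounds for (P), see e.g. [2, 6, 13], involve powers of derivative bounds and regularity constants in given norms. For convex minimization, norms derived from the feasible set appear in [3], and unknown preconditioners are learned in [7, 10].

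We show that neither norm has to be known. Call a pair of norms *admissible* if the usual constants of the problem are at most one in it (Definition 2.1). Suppose that the first and second derivatives are bounded by $\kappa$ on $X$, that the constraints are regular on a set containing the relevant homotopy paths, and that some admissible pair is within a factor $\kappa$ of the Euclidean norms (Assumption 1). Let $\ell$ be of order $\log(2n\kappa/\varepsilon)$. With probability at least $1-\exp(-\ell)$, our method returns $(x,\lambda)$ with

$$\|J'(x)+e'(x)^{\mathsf T}\lambda\|_{X^*}\le\varepsilon,\qquad \|e(x)\|_Y\le\varepsilon$$

*for all such pairs at once* (Theorem 4.5). It takes

$$O\big(n\ell^2(1+\Delta+E)\,\varepsilon^{-2}\big)$$

SQP steps, where the objective gap $\Delta$ and the initial infeasibility $E$ are invariant quantities. The additional work of finding a metric is polynomial in $n$ and $\ell$. We know of no earlier polynomial bound for nonlinear equality constraints in which the scaling of both spaces enters only logarithmically. The additional work has high degree, so this is a complexity result rather than a practical proposal.

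The outer iteration combines gradient projection and restoration [15] with the contraction monitor of [5, 14]. The difficulty is to react to a rejected step. A rejection reveals a large second difference, but not how to enlarge the metric while keeping it below all admissible norms. We use a reflection argument that turns a large second difference either into a still larger one or into a valid update of the metric.

This argument is an algorithmic form of the maximum principle approach to elliptic estimates [1], combined with reflection coupling [12]. Gaussian sampling was used to produce cuts for nonconvex functions in [11]. The determinant as a measure of progress comes from ellipsoidal rounding [9].

Section 2 states the assumptions and the method, and section 3 describes its invariance. The main theorem is proved in section 4, up to a proposition on the metric update. Section 5 develops the reflection argument and constructs a fully invariant pair of norms. The update is analyzed in section 6. Section 7 covers problems with unbounded derivatives, such as discretized control problems for the Burgers equation.

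## 2 The variable metric SQP method

Let $L(x,\lambda)=J(x)+\langle\lambda,e(x)\rangle$. A prime denotes differentiation in $x$. We write $|\cdot|$ for the Euclidean norm, and $|v|_P=\langle v,Pv\rangle^{1/2}$ for a positive definite matrix $P$. Fix a starting point $x^0$ and a set $U\subset X$.

**Definition 2.1.** *A pair of norms $(\|\cdot\|_X,\|\cdot\|_Y)$ is* admissible *if*

a) *$|J''(y)[v,v]|\le\|v\|_X^2$ and $\|e''(y)[v,v]\|_Y\le\|v\|_X^2$ for all $y,v\in X$,*

b) *$\|J'(x)\|_{X^*}\le1$ for all $x\in U$, and*

c) *for all $x\in U$ and $r\in Y$ there is a $v$ with $e'(x)v=r$ and $\|v\|_X\le\|r\|_Y$.*

*It is $\kappa$-admissible if, in addition, both norms lie between $|\cdot|/\kappa$ and $\kappa|\cdot|$.*

**Remark 2.2.** The norms need not come from inner products, and the constant one is only a normalization. Suppose that in some pair $J'$, $J''$, $e''$ are bounded by $K_1,K_2,K_3$, and c) holds with a factor $K_4$. Then $(a\|\cdot\|_X,\ aK_4\|\cdot\|_Y)$ is admissible for every positive $a\ge\max\{K_1,\sqrt{K_2},K_3K_4\}$. ♢

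**Assumption 1.** *There are $\kappa\ge1$ and $\Delta,E\ge0$ such that*

a) *the Euclidean norms of $J',J'',e',e''$ are at most $\kappa$ on $X$,*

b) *some $\kappa$-admissible pair satisfies $\|e(x^0)\|_Y\le E$,*

c) *$U$ contains every $x$ with $J(x)\le J(x^0)+6E+1$ and $|e(x)-te(x^0)|\le1/\kappa$ for some $t\in[0,1]$, and*

d) *$J\ge J(x^0)-\Delta$ on $U$.*

The method receives $x^0$, $\kappa$, a tolerance $\varepsilon\in(0,1]$, and an integer

$$\ell\ge C_0\log(2n\kappa/\varepsilon). \tag{2.1}$$

It needs neither $U$, $\Delta$, $E$ nor an admissible pair. The proofs use finitely many inequalities of the form $p(n,\kappa,1/\varepsilon,\ell)\le\exp(\ell/4)$ with a fixed polynomial $p$, and finitely many absolute lower bounds on $\ell$. We fix the absolute constant $C_0$ so large that (2.1) implies all of them. Put

$$\alpha=1-\frac1\ell,\qquad Q_0=3000\,n\ell^2,\qquad \omega=15Q_0,\qquad \nu=\frac{10^{-5}}{n^3\ell^2},\qquad \zeta=\frac{\nu}{4n\ell^2},\qquad P_0=\kappa^{-2}I .$$

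For an iterate $x$ and a metric $P$ we set

$$A=e'(x),\quad A^+=P^{-1}A^{\mathsf T}(AP^{-1}A^{\mathsf T})^{-1},\quad \lambda=-(A^+)^{\mathsf T}J'(x),\quad \gamma=|L'(x,\lambda)|_{P^{-1}}. \tag{2.2}$$

Thus $A^+r$ is the solution of $Av=r$ of least $P$-norm, and $L'(x,\lambda)$ vanishes on the range of $A^+$.

**Algorithm 1.**

a) Set $x=x^0$ and $P=P_0$. Set $t=1$, or $t=0$ if $e(x^0)=0$.

b) Compute (2.2). If $\gamma\le\varepsilon$ and $t=0$, return $(x,\lambda)$.

c) If $\gamma>\varepsilon$ (*tangential step*), put $a=1/(32\omega(2+\gamma))$ and $t^+=t$. Otherwise (*normal step*), put $a=0$ and $t^+=\max\{0,\ t-1/(8\omega|A^+e(x^0)|_P)\}$. Let $c_0$ solve

$$\text{minimize } a\langle J'(x),c\rangle+\tfrac12|c|_P^2\ \text{ subject to }\ e(x)+Ac=t^+e(x^0).$$

d) Put $w_0=0$ and repeat the following for $j=0,1,\dots$. If $|c_j|_P\le\exp(-\ell)$, set $w=w_j$ and go to e). Otherwise compute

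$$w_{j+1}=w_j+c_j,\qquad c_{j+1}=A^+\big(t^+e(x^0)-e(x+w_{j+1})\big),$$

and go to f) unless

$$|c_{j+1}|_P\le\tfrac12|c_j|_P. \tag{2.3}$$

e) If

$$|L(x+w,\lambda)-L(x,\lambda)-\langle L'(x,\lambda),w\rangle|\le4(2+\gamma)\,\omega\,|c_0|_P^2, \tag{2.4}$$

accept the step: replace $(x,t)$ by $(x+w,t^+)$ and go to b).

f) Reject the step, replace $P$ by the output of Algorithm 2 in section 6, and go to b).

The quadratic program in c) has the solution

$$c_0=-aP^{-1}L'(x,\lambda)+A^+\big(t^+e(x^0)-e(x)\big), \tag{2.5}$$

and the two terms are $P$-orthogonal. We count work in exact real arithmetic, with elementary functions and uniform or normal random numbers at unit cost.

## 3 Affine invariance

For invertible $B_1$ and $B_2$ consider the problem

$$\text{minimize } J(B_1\tilde x)\ \text{ subject to }\ B_2e(B_1\tilde x)=0, \tag{3.1}$$

with starting point $B_1^{-1}x^0$ and set $B_1^{-1}U$. These are the transformations of [17, Remark 3.3].

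**Proposition 3.1.**

a) *A pair is admissible for (P) if and only if $(\|B_1\cdot\|_X,\|B_2^{-1}\cdot\|_Y)$ is admissible for (3.1). Assumption 1 carries over with the same $\Delta$ and $E$, and with $b^3\kappa$ in place of $\kappa$, where $b$ is the largest Euclidean norm of $B_1^{\pm1},B_2^{\pm1}$.*

b) *Run Algorithm 1 on (3.1) with the same $\varepsilon$ and $\ell$, and with $B_1^{\mathsf T}P_0B_1$ in place of $P_0$. Its iterates have the same distribution as the images under $B_1^{-1}$ of the iterates for (P).*

*Proof.* Part a) follows from the chain rule. For b), suppose that $\tilde x=B_1^{-1}x$ and $\tilde P=B_1^{\mathsf T}PB_1$. Then $\tilde A^+=B_1^{-1}A^+B_2^{-1}$, $\tilde\lambda=B_2^{-\mathsf T}\lambda$, $\tilde\gamma=\gamma$ and $\tilde c_j=B_1^{-1}c_j$. Hence the tests have the same outcomes. The scalar function passed to Algorithm 2, see Lemma 4.3, becomes its composition with $B_1$. That algorithm works in $P$-orthonormal coordinates, and its law does not depend on their choice. □

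The method therefore uses no norm on $Y$. If $P_0$ is kept as a multiple of the identity instead of being transformed, part a) shows that the bounds below change only through an increase of $\ell$ by $O(\log b)$.

## 4 Affine invariant convergence theory

Assumption 1 is in force throughout sections 4 to 6.

**Definition 4.1.** *A metric $P$ is* safe *if $P\succeq\zeta P_0$ and $|\cdot|_P\le\|\cdot\|_X$ for every $\kappa$-admissible pair. A function $\phi=\mu_0J+\langle\mu,e\rangle$ is* certified *if $|\mu_0|+\|\mu\|_{Y^*}\le1$ for every $\kappa$-admissible pair.*

The metric $P_0$ is safe, and every safe metric satisfies $P\preceq\kappa^2I$. A certified function has Euclidean first and second derivatives bounded by $\kappa^2$. In a safe metric these derivatives are therefore bounded by

$$\Lambda=\kappa^4/\zeta,\qquad\text{where } 2\Lambda\le\exp(\ell/4). \tag{4.1}$$

For the parallelogram with corners $y,\ y+h,\ y+k,\ y+h+k$ define

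$$d(y,h,k)=\phi(y+h+k)-\phi(y+h)-\phi(y+k)+\phi(y),\qquad Q(y,h,k)=\frac{|d(y,h,k)|}{(|h|_P|k|_P)^\alpha},$$

with $Q=0$ if a side vanishes. A *witness* against $P$ is a certified function together with a parallelogram whose quotient $Q$ exceeds $Q_0$.

**Lemma 4.2.** *Let $P$ be safe and $x\in U$. For every $\kappa$-admissible pair and all $r,\mu,g$,*

$$|A^+r|_P\le\|r\|_Y,\qquad \|g\|_{X^*}\le|g|_{P^{-1}},\qquad \|\mu\|_{Y^*}\le\|A^{\mathsf T}\mu\|_{X^*},\qquad \|\lambda\|_{Y^*}\le1+\gamma .$$

*Proof.* Choose $v$ as in Definition 2.1 c). Then $|A^+r|_P\le|v|_P\le\|r\|_Y$ and $\langle\mu,r\rangle=\langle A^{\mathsf T}\mu,v\rangle\le\|A^{\mathsf T}\mu\|_{X^*}\|r\|_Y$. This gives the first and third claims. The second is dual to $|\cdot|_P\le\|\cdot\|_X$. The last follows from $A^{\mathsf T}\lambda=L'(x,\lambda)-J'(x)$. □

**Lemma 4.3.** *Let $P$ be safe, $x\in U$ and $|c_0|_P\le1/(4\omega)$. If the step is rejected, a witness can be found with $O(\ell)$ evaluations of $J$ and $e$.*

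*Proof.* Let $\phi$ be certified, $|w|_P\le r$, $|c|_P\le r'$ and $\exp(-\ell)\le r'\le r\le1$. Suppose that the parallelograms

$$(x,w,c)\quad\text{and}\quad(x,2^{-i}c,2^{-i}c),\qquad 1\le i\le\ell, \tag{4.2}$$

all have quotient at most $Q_0$. The remainder $T(c)=\phi(x+c)-\phi(x)-\langle\phi'(x),c\rangle$ satisfies $T(c)=d(x,c/2,c/2)+2T(c/2)$. Applying this $\ell$ times and using (4.1) gives

$$|T(c)|\le Q_0r'^{\,2\alpha}\sum_{i\ge1}2^{i-1-2\alpha i}+2^{-\ell}\Lambda r'^{\,2}\le Q_0r'^{\,2\alpha}+r'^{\,2}.$$

We add $d(x,w,c)$ and use $(rr')^{\alpha-1}\le\exp(2)$ to obtain

$$|\phi(x+w+c)-\phi(x+w)-\langle\phi'(x),c\rangle|\le2Q_0(rr')^\alpha+rr'\le\omega rr'. \tag{4.3}$$

Consequently, whenever (4.3) fails, the list (4.2) contains a witness.

Suppose that (2.3) fails at index $j$. Put $\mu=(A^+)^{\mathsf T}Pc_{j+1}/|c_{j+1}|_P$. Since $A^+A$ is a $P$-orthogonal projection fixing $c_{j+1}$, we have $|A^{\mathsf T}\mu|_{P^{-1}}=1$. By Lemma 4.2, $\phi=\langle\mu,e\rangle$ is certified. The earlier tests give $|w_j|_P\le2|c_0|_P\le1/(2\omega)$. Take $w=w_j$, $c=c_j$, $r=1/(2\omega)$ and $r'=|c_j|_P$. Because $Ac_j=t^+e(x^0)-e(x+w_j)$, the left side of (4.3) equals $|c_{j+1}|_P$, which exceeds $\omega rr'$.

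Suppose that (2.4) fails. Then the step is nonzero, so $|c_0|_P>\exp(-\ell)$. The function $\phi=L(\cdot,\lambda)/(2+\gamma)$ is certified by Lemma 4.2. It violates (4.3) with $w=0$, with $c$ equal to the rejected step, and with $r=r'=2|c_0|_P$. □

Step f) passes the first witness in (4.2) to Algorithm 2. The next proposition is proved in section 6.

**Proposition 4.4.** *Given a safe metric $P$ and a witness against it, Algorithm 2 stops after $O(n^{10}\ell^{13})$ evaluations of $J$ and $e$. With probability at least $1-17\ell^3\exp(-2\ell)$, it returns a safe metric $P^+$ with*

$$\log\det P^+\ge\log\det P+10^{-5}n^{-2}\ell^{-4}.$$

We can now prove the main result.

**Theorem 4.5.** *Let Assumption 1 and (2.1) hold. With probability at least $1-\exp(-\ell)$, all of the following are true.*

a) *Algorithm 1 stops, and for every $\kappa$-admissible pair its output satisfies*

$$\|L'(x,\lambda)\|_{X^*}\le\varepsilon,\qquad\|e(x)\|_Y\le\exp(-\ell/2)\le\varepsilon .$$

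b) *It accepts at most $8\omega E+1$ normal steps and $192\,\omega(\Delta+6E+1)\varepsilon^{-2}$ tangential steps, where $\omega=45000\,n\ell^2$. Each costs one evaluation of $J',e'$ and $O(\ell)$ evaluations of $J,e$.*

c) *It rejects $O(n^3\ell^5)$ steps. Together with the metric updates, these cost $O(n^{13}\ell^{18})$ evaluations.*

*The arithmetic work per evaluation is polynomial in $n$.*

*Proof.* Assume first that every call of Algorithm 2 succeeds in the sense of Proposition 4.4. Put $\delta=\exp(-\ell/2)$. We show by induction that $P$ is safe and that

$$\|e(x)-te(x^0)\|_Y\le\delta\ \text{ for every $\kappa$-admissible pair},\qquad J(x)\le J(x^0)+6E+1. \tag{4.4}$$

This holds initially. It implies $x\in U$, because $\kappa\delta\le1/\kappa$.

*Feasibility.* Let $x^+=x+w_j$ be accepted. Then $t^+e(x^0)-e(x^+)=Ac_j$ with $|c_j|_P\le\exp(-\ell)$, and

$$\|Ac_j\|_Y\le\kappa^3\zeta^{-1/2}\exp(-\ell)\le\delta .$$

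So the first part of (4.4) is preserved. In the next two estimates we use the pair from Assumption 1 b).

*Tangential steps.* Here $\varepsilon/(96\omega)\le a\gamma\le1/(32\omega)$. By Lemma 4.2, the second term in (2.5) has $P$-norm at most $\delta\le a\gamma$. Hence

$$\exp(-\ell)<a\gamma\le|c_0|_P\le\sqrt2\,a\gamma\le1/(4\omega).$$

If the step is accepted, then $\langle L'(x,\lambda),w\rangle=-a\gamma^2$, and (2.4) gives

$$L(x^+,\lambda)-L(x,\lambda)\le-a\gamma^2+8(2+\gamma)\omega a^2\gamma^2=-\tfrac34a\gamma^2 .$$

Since $\delta\le\varepsilon^2/(2304\,\omega)$, we also have $|\langle\lambda,e(x^+)-e(x)\rangle|\le2(1+\gamma)\delta\le\frac14a\gamma^2$. Therefore

$$J(x^+)-J(x)\le-\tfrac12a\gamma^2\le-\frac{\varepsilon^2}{192\,\omega}. \tag{4.5}$$

*Normal steps.* Here $\gamma\le1$ and $|A^+e(x^0)|_P\le E$. Thus

$$|c_0|_P\le\min\{1/(8\omega),\ (t-t^+)E\}+\delta\le1/(4\omega).$$

An accepted step either reaches $t^+=0$ or lowers $t$ by at least $1/(8\omega E)$. There are thus at most $8\omega E+1$ of them. For each, $\langle L'(x,\lambda),w\rangle=0$, and (2.4) yields

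$$J(x^+)-J(x)\le12\omega|c_0|_P^2+2\big((t-t^+)E+2\delta\big)\le5(t-t^+)E+7\delta .$$

All normal steps together raise $J$ by at most $5E+7\delta(8\omega E+1)\le6E+1$. This preserves the second part of (4.4). Together with (4.5) and Assumption 1 d), it gives the step counts in b). By (2.3), the loop in step d) of the algorithm has length $O(\ell)$.

*Rejected steps.* In both cases $|c_0|_P\le1/(4\omega)$. Lemma 4.3 therefore supplies a witness, and the new metric is safe. The value of $\log\det P$ starts at $-2n\log\kappa$ and never exceeds $2n\log\kappa$. Proposition 4.4 now gives c). The algorithm must stop, and a) follows from (4.4) and Lemma 4.2.

The same count shows that there are $O(n^3\ell^5)$ calls up to and including the first unsuccessful one. The probability that there is an unsuccessful call is at most $O(n^3\ell^8)\exp(-2\ell)\le\exp(-\ell)$. □

**Remark 4.6.** Suppose a $\kappa$-admissible pair with $\|\cdot\|_X=|\cdot|_P$ were known. With this $P$ and $\omega=2$, Taylor's theorem shows that no step is rejected, and the proof gives $O((1+\Delta+E)\varepsilon^{-2})$ steps. Ignorance of both norms thus multiplies this bound by $O(n\ell^2)$ and adds the work in c). ♢

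**Remark 4.7.** For $J=0$ only normal steps occur. Under Assumption 1 the method then solves the possibly underdetermined system $e(x)=0$ to accuracy $\exp(-\ell/2)$, with high probability and with work polynomial in $n$, $E$ and $\ell$. ♢

## 5 Invariant norms for optimization problems

The admissible norms control second derivatives along their own unit vectors. A norm lying below all of them must also control the mixed derivatives between such vectors. In the maximum norm, pure second derivatives do not bound mixed ones [4]. This is the reason for the exponent $\alpha<1$ in $Q$.

### 5.1 Reflection of parallelograms

Let $P$ be safe and $\phi$ certified. In this subsection we use $P$-orthonormal coordinates and write $|\cdot|$ for $|\cdot|_P$. Since $d$ is symmetric in $h$ and $k$, we may assume $|k|\le|h|$.

**Lemma 5.1.** *Every parallelogram has $Q\le\exp(\ell/2)$. If $Q\ge1$, then $|k|^2\le3|d|/Q$.*

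*Proof.* By (4.1), $|d|\le\min\{\Lambda|h||k|,\ 2\Lambda|k|\}$. Hence $Q\le\Lambda$ if $|h|\le1$, and $Q\le2\Lambda|h|^{1-2\alpha}$ otherwise. This proves the first claim. It also shows that $Q\ge1$ implies $|h|\le\exp(\ell/2)$. In that case $Q|k|^2/|d|\le|k|^{2/\ell}\le3$. □

Write $D_s^2\psi(z)=\psi(z+s)+\psi(z-s)-2\psi(z)$. For a parallelogram $(y,h,k)$, let $R$ be the reflection in the hyperplane $k^\perp$, and put $\psi=\phi(\cdot+h)-\phi$. Then $d=\psi(y+k)-\psi(y)$.

**Lemma 5.2.** *Let $d>0$ and $\eta\ge0$. Let $s\in X$ be such that $\beta=2\langle s,k\rangle/|k|^2$ lies in $[-1,1]$. If both parallelograms*

$$\big(y\pm Rs,\ h,\ k\pm(s-Rs)\big) \tag{5.1}$$

*have quotient at most $(1+\eta)Q(y,h,k)$, then*

$$D_{Rs}^2\psi(y)-D_s^2\psi(y+k)\ge d\Big(\frac{\alpha\beta^2}{\ell}-2\eta\Big).$$

*Proof.* Since $s-Rs=\beta k$, the hypothesis gives

$$\psi(y+k\pm s)-\psi(y\pm Rs)\le(1+\eta)(1\pm\beta)^\alpha d .$$

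The binomial series shows that $(1+\beta)^\alpha+(1-\beta)^\alpha\le2-\alpha(1-\alpha)\beta^2$. Add the two inequalities and subtract $2d$. □

### 5.2 A canonical pair of norms

Let $\mathcal B$ be the closure of the union of the unit balls in $X$ of all admissible pairs, and suppose that $\mathcal B$ is bounded. Let $|\cdot|_\circ$ be the norm whose unit ball is the ellipsoid of least volume containing $\mathcal B$. On $Y$ define

$$\|r\|_\circ=\sup_{x\in U}\ \min\{|v|_\circ:\ e'(x)v=r\}.$$

**Theorem 5.3.** *Let Assumption 1 and (2.1) hold, and let $\mathcal B$ lie in the Euclidean ball of radius $\kappa$.*

a) *Under (3.1), the pair $(|\cdot|_\circ,\|\cdot\|_\circ)$ becomes $(|B_1\cdot|_\circ,\|B_2^{-1}\cdot\|_\circ)$.*

b) *Every admissible pair satisfies $|\cdot|_\circ\le\|\cdot\|_X$ and $\|\cdot\|_\circ\le\|\cdot\|_Y$.*

c) *The pair satisfies Definition 2.1 c), and $J'$ has dual norm at most $\sqrt n$ on $U$. If $|h|_\circ,|k|_\circ\ge\exp(-\ell)$, the second differences of $J$ and $e$ over $(y,h,k)$ are at most $30\,n\ell\,|h|_\circ|k|_\circ$, in absolute value and in $\|\cdot\|_\circ$, respectively.*

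*Proof.* Part a) follows from Proposition 3.1 a), since the ellipsoid of least volume commutes with invertible linear maps. Part b) and the first claim of c) follow from the definitions.

Use orthonormal coordinates for $|\cdot|_\circ$. By John's theorem [8], there are $u_i\in\mathcal B$ and $p_i\ge0$ with $\sum p_iu_iu_i^{\mathsf T}=I$ and $\sum p_i=n$, and the ellipsoid lies in $\sqrt n\operatorname{conv}\mathcal B$. The metric is therefore safe. Moreover, $|J'(x)|^2=\sum p_i\langle J'(x),u_i\rangle^2\le n$ on $U$.

Let $\phi=J$, or let $\phi=\langle\mu,e\rangle$ with $\mu$ in the dual unit ball of $\|\cdot\|_\circ$. By b), $\phi$ is certified and

$$|\operatorname{tr}\phi''|=\Big|\sum p_i\phi''[u_i,u_i]\Big|\le n .$$

Let $Q^*$ be the supremum of all quotients of $\phi$, which is finite by Lemma 5.1. Suppose $Q^*>1$. For $\eta>0$ choose a parallelogram with $Q\ge1$ and $(1+\eta)Q\ge Q^*$. After changing the sign of $\phi$ if necessary, $d>0$.

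Take $s$ uniformly distributed on the sphere of radius $|k|/2$. Then $|\beta|\le1$ and $\mathbb E\beta^2=1/n$. The mean value inequality for the Laplacian gives $|\mathbb E\,D_s^2\phi(z)|\le|k|^2/4$ at each of the four corners $z$. Averaging Lemma 5.2 and applying Lemma 5.1, we find

$$d\Big(\frac{\alpha}{n\ell}-2\eta\Big)\le|k|^2\le\frac{3d}{Q}.$$

Letting $\eta\to0$ gives $Q^*\le4n\ell$. The last claim follows, since $(|h||k|)^{\alpha-1}\le\exp(2)$. □

Theorem 5.3 provides the invariance discussed in [17, Remark 3.3]. The norms in [17] are formed from derivatives at one iterate, whereas this pair depends on the whole problem. Some restriction on growth is needed for the existence of a nearly best scaling.

**Example 5.4.** Let $J=0$, $e(x)=x_3-x_1x_2$ and $U=X=\mathbb R^3$, with the absolute value as norm on $Y$. For every $a>0$, the norm $(av_1^2+v_2^2/a+v_3^2)^{1/2}$ is admissible. A seminorm lying below all of these vanishes on the $(v_1,v_2)$-plane, on which $e''$ is not zero. ♢

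## 6 Inexact computation of the metric

The last proof uses a nearly maximal parallelogram and exact averages, neither of which is available to an algorithm. We replace them by local ascent and sample means. Samples can miss rare large values of $\phi$, so all values are clipped by $\chi(r)=\max\{-1,\min\{1,r\}\}$.

Let $P$ be safe, and let $\phi$ and $(y,h,k)$ be a witness. We again use $P$-orthonormal coordinates, in which $P_0$ is also expressed. Set

$$\rho^2=\frac1{8\ell},\qquad\eta=\frac1{16\ell^2},\qquad N=\lceil n^2\ell^2/\zeta^2\rceil .$$

For the current parallelogram and $\xi\in\mathbb R^n$, put $s=\rho|k|\xi$ and

$$F_1(\xi)=\frac{\nu}{d\rho^2}D_s^2\psi(y),\qquad F_2(\xi)=-\frac{\nu}{d\rho^2}D_s^2\psi(y+k),\qquad g=\chi(F_1)+\chi(F_2).$$

**Algorithm 2.**

a) Arrange $|k|\le|h|$ and $d>0$, exchanging the sides and changing the sign of $\phi$ as needed. Let $Q=Q(y,h,k)$.

b) Draw $N$ independent pairs $(\xi,\theta)$, with $\xi$ standard normal and, independently, $\log\theta$ uniform on $[-\ell/2,0]$. For each pair, compute the quotients of the parallelograms (5.1). Also compute those of $(z-v,v,v)$ for the four corners $z$ and all $v\in\{s,\ Rs,\ \theta s,\ \exp(-\ell/2)s\}$.

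c) If one of these quotients exceeds $(1+\eta)Q$, make the first such parallelogram the current one and go to a).

d) Let $\hat H$ be the sample mean of $g(\theta\xi)(\xi\xi^{\mathsf T}-I)$, and return

$$P^+=I+n(\hat H-2\zeta I)+n\zeta P_0 .$$

The first lemma shows that along a direction of small curvature, the error from clipping is of second order.

**Lemma 6.1.** *Let $F\in C^2(\mathbb R)$ with $|F''|\le b$, and let $\tau$ be standard normal. Then*

$$\big|\mathbb E[\chi(F(\tau))(\tau^2-1)]\big|\le7\big(b+\mathbb E\,\chi(F(\tau))^2\big).$$

*Proof.* Let $f(\tau)=F(0)+F'(0)\tau$, so that $|F-f|\le b\tau^2/2$. Replacing $F$ by $f$ changes the left side by at most $\sqrt6\,b/2$, and it changes $\mathbb E\chi(F)^2$ by at most $b$. It therefore suffices to prove $|\mathbb E[\chi(f)(\tau^2-1)]|\le5\,\mathbb E\chi(f)^2$.

Put $q=\mathbb Ef^2$, which we may assume positive. Then $\mathbb Ef^4\le3q^2$ and $\mathbb E[f(\tau^2-1)]=0$. From $|\chi(f)-f|\le f^2/4$, $|\chi|\le1$ and the Cauchy–Schwarz inequality we get

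$$|\mathbb E[\chi(f)(\tau^2-1)]|\le\sqrt2\,\min\{1,q\}.$$

For $0\le a\le1$ we have $\chi(f)^2\ge af^2-a^2f^4/4$. The choice $a=\min\{1,2/(3q)\}$ gives $\mathbb E\chi(f)^2\ge\min\{1,q\}/3$, and the claim follows. □

Call a pair $(\xi,\theta)$ *improving* if one of its quotients in step b) exceeds $(1+\eta)Q$. If improving pairs are rare, the expectation of $\hat H$ has a large trace but is small on all admissible unit vectors.

**Lemma 6.2.** *Suppose that $Q\ge Q_0$ and that a pair is improving with probability at most $\nu^2$. Then $H=\mathbb E[g(\theta\xi)(\xi\xi^{\mathsf T}-I)]$ satisfies*

a) *$\|H\|_F\le56\,\nu n$, where $\|\cdot\|_F$ is the Frobenius norm,*

b) *$\langle u,Hu\rangle\le\zeta/2$ whenever $\|u\|_X\le1$ for some $\kappa$-admissible pair, and*

c) *$\operatorname{tr}H\ge8n\zeta$.*

*Proof.* We have $Q|k|^{2\alpha}\le d$, $\rho^{2\alpha}\le2\rho^2$ and $|\xi|^{2\alpha}\le1+|\xi|^2$. For a pair that is not improving, the tests on $(z-v,v,v)$ therefore give

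$$|F_i(\sigma\xi)|\le8\nu\sigma^{2\alpha}(1+|\xi|^2),\qquad i=1,2,\quad\sigma\in\{1,\ \theta,\ \exp(-\ell/2)\}. \tag{6.1}$$

The bound for $\sigma=1$ also holds for $F_1(R\xi)$. Since $\mathbb E(1+|\xi|^2)^2\le6n^2$, it follows that

$$\mathbb E\,\chi(F_i(\theta\xi))^2\le\nu^2+384\,\nu^2n^2\le385\,\nu^2n^2. \tag{6.2}$$

a) For symmetric $B$, the variable $\langle\xi,B\xi\rangle-\operatorname{tr}B$ has mean zero and variance $2\|B\|_F^2$. Hence

$$\|H\|_F\le\big(2\,\mathbb E\,g(\theta\xi)^2\big)^{1/2}\le2\sqrt{770}\,\nu n\le56\,\nu n .$$

b) Let $u\ne0$. Safety gives $|u|\le1$. Condition on $\theta$ and on the component of $\xi$ orthogonal to $u$, and put $\tau=\langle\xi,u\rangle/|u|$. Since $\phi$ is certified, $|\phi''[u,u]|\le1$ everywhere. By Lemma 5.1, the second derivative of $F_i(\theta\xi)$ with respect to $\tau$ is bounded in absolute value by

$$\frac{4\nu|k|^2}{d\,|u|^2}\le\frac{12\nu}{Q|u|^2}.$$

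Apply Lemma 6.1 to both functions, remove the conditioning, and multiply by $|u|^2$. With (6.2) this gives

$$\langle u,Hu\rangle\le14\Big(\frac{12\nu}{Q_0}+385\,\nu^2n^2\Big)=(0.056+0.0539)\frac{\nu}{n\ell^2}\le\frac\zeta2 .$$

c) Let $G(\sigma)=\mathbb E\,g(\sigma\xi)$. Differentiating the Gaussian density gives $\sigma G'(\sigma)=\mathbb E[g(\sigma\xi)(|\xi|^2-n)]$. Averaging over $\log\theta$, we obtain

$$\operatorname{tr}H=\frac2\ell\Big(G(1)-G\big(\exp(-\ell/2)\big)\Big). \tag{6.3}$$

Choose the first coordinate axis along $k$. Let $\Omega$ be the event that the pair is not improving and that $\xi_j^2\le2\ell$ for all $j$. Its complement has probability at most $\nu^2+2n\exp(-\ell)\le2\nu^2$.

On $\Omega$, the number $\beta=2\rho\xi_1$ lies in $[-1,1]$, and by (6.1) neither $F_1(R\xi)$ nor $F_2(\xi)$ is clipped. Since $2\eta=\rho^2/\ell$ and $4\alpha\ge3$, Lemma 5.2 gives

$$\chi(F_1(R\xi))+\chi(F_2(\xi))\ge\frac\nu\ell\,(3\xi_1^2-1)\qquad\text{on }\Omega .$$

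The left side has expectation $G(1)$, because $R\xi$ is standard normal, and it is always at least $-2$. The variable $3\xi_1^2-1$ has mean $2$ and second moment $22$. By the Cauchy–Schwarz inequality,

$$G(1)\ge\frac\nu\ell(2-7\nu)-4\nu^2 .$$

On the other hand, (6.1) gives

$$G\big(\exp(-\ell/2)\big)\le2\nu^2+16\nu(n+1)\exp(-\alpha\ell)\le3\nu^2 .$$

The difference is at least $\nu/\ell$. By (6.3), $\operatorname{tr}H\ge2\nu/\ell^2=8n\zeta$. □

*Proof of Proposition 4.4.* Each return to step a) multiplies $Q$ by more than $1+\eta$. By Lemma 5.1 there are at most $17\ell^3$ rounds. Each uses $O(N)=O(n^{10}\ell^{10})$ evaluations.

Fix a round and condition on the past. If a pair is improving with probability greater than $\nu^2$, the round reaches step d) with probability at most $\exp(-N\nu^2)\le\exp(-2\ell)$.

Otherwise Lemma 6.2 applies. Regard $\hat H$ as defined whether or not step d) is reached. Since $|g|\le2$, the entries of $g(\theta\xi)(\xi\xi^{\mathsf T}-I)$ are sub-exponential with an absolute bound. By Bernstein's inequality [16, Theorem 2.8.1], an entry of $\hat H-H$ exceeds $r\le1$ in absolute value with probability at most $2\exp(-cNr^2)$, where $c>0$ is absolute. Taking $r=\zeta/(2n)$ shows that

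$$\|\hat H-H\|_F\le\zeta/2 \tag{6.4}$$

fails with probability at most $2n^2\exp(-c\ell^2/4)\le\exp(-2\ell)$.

Thus, with the stated probability, the last round satisfies both (6.4) and the conclusions of Lemma 6.2. The matrix $S=\hat H-2\zeta I$ then has $\operatorname{tr}S\ge5n\zeta$ and $\|S\|_F\le60\nu n\le1/(2n)$. In particular, $I+nS$ is positive definite and $P^+\succeq\zeta P_0$.

If $\|u\|_X\le1$ for a $\kappa$-admissible pair, then $\langle u,\hat Hu\rangle\le\zeta$, and

$$|u|_{P^+}^2=(1-2n\zeta)|u|^2+n\langle u,\hat Hu\rangle+n\zeta|u|_{P_0}^2\le1 .$$

So $P^+$ is safe. Finally, $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. In the present coordinates, where $P=I$, this gives

$$\log\det P^+\ge n\operatorname{tr}S-n^2\|S\|_F^2\ge(1.25-0.036)\frac{\nu n}{\ell^2}\ge10^{-5}n^{-2}\ell^{-4}. \qquad\square$$

## 7 Problems with unbounded derivatives

Assumption 1 a) excludes polynomial nonlinearities. For a feasible starting point it can be replaced by compactness of a level set of $J$, using a truncation that commutes with (3.1).

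Let $e(x^0)=0$, and let $V=\{x:\ J(x)\le J(x^0)+2\}$ be compact. Suppose that the Euclidean norms of $e,J',J'',e',e''$ are at most $\kappa$ on $V$. Put

$$U=\{x:\ J(x)\le J(x^0)+1,\ |e(x)|\le1/\kappa\},\qquad\Delta=J(x^0)-\min_VJ .$$

For $K\ge1$, call a pair of norms *$K$-regular* if it is within a factor $\kappa$ of the Euclidean norms, bounds $e,J',J'',e',e''$ by $K$ on $V$, and satisfies Definition 2.1 c) with a factor $K$.

**Corollary 7.1.** *In this setting, let $K$ be given and let a $K$-regular pair exist. For a suitable $\ell=O(\log(2nK\kappa/\varepsilon))$, Algorithm 1 applied to a truncated problem returns, with probability at least $1-\exp(-\ell)$, a point with*

$$\|L'(x,\lambda)\|_{X^*}\le\varepsilon,\qquad\|e(x)\|_Y\le\varepsilon$$

*for every $K$-regular pair. In that event it accepts $O(n\ell^2K^8(1+\Delta)\varepsilon^{-2})$ steps, and Theorem 4.5 c) holds.*

*Proof.* Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$. Define

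$$\tilde J=J(x^0)+\int_0^{J-J(x^0)}\vartheta(r)\,dr,\qquad\tilde e=\vartheta\big(J-J(x^0)\big)\,e .$$

Both functions are constant outside $V$. The sets $\{\tilde J\le J(x^0)+1\}$ and $\{J\le J(x^0)+1\}$ coincide, and on this set the values and first derivatives are unchanged.

In every $K$-regular pair, the chain rule bounds $\tilde J''$ and $\tilde e''$ by $CK^3$ on $X$, with an absolute $C\ge1$. With $a=CK^4$, the pair $(a\|\cdot\|_X,\ aK\|\cdot\|_Y)$ is therefore admissible for the truncated problem. Assumption 1 holds with $E=0$ and with $\kappa$ replaced by a fixed polynomial in $K$ and $\kappa$. Apply Theorem 4.5 with tolerance $\varepsilon/a$. By (4.4), the output lies in the set where the two problems agree. □

**Example 7.2.** Consider a discretization of the boundary control problem for the Burgers equation in [17, Example 2.1]. Suppose that the discrete cost is a positive definite quadratic in states and controls, that a feasible $x^0$ is given, and that the linearized state equation is surjective at the feasible points of $V$. Then $V$ is compact, and the hypotheses of Corollary 7.1 hold for some $\kappa$ and $K$. Neither a small tracking residual nor a second-order sufficient condition is needed. Changes of basis for the states, the controls and the test functions affect the bound only through $\ell$. ♢

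These results concern first-order stationarity, and they depend on the dimension of the discretization. We do not prove a second-order or a mesh-independent version.
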